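# Sharp Overshoot Exponents for Spectrally Constrained Epidemic Control on Mobility Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hard constraint on the spectral abscissa is meant to make a network epidemic decay at a prescribed rate. We determine how much growth it still allows under the Model Predictive Control (MPC) scheme of Talaei, Olshevsky, White, and Paschalidis. We assume a mobility-derived infection matrix, constant transmission, a target rate below the natural exit rates, and enough isolation capacity to meet the constraint strictly. Consider all networks in which every region holds at least a fraction $1/N$ of the population. To first order in the seed, the largest prevalence gain of the exactly solved MPC at time $\gamma\log N$ is $N^{\Theta(\gamma)+o(1)}$, and the largest peak is $N^{\theta+o(1)}$. Both $\Theta$ and $\theta\in(0,1/2)$ are explicit. They are attained on networks where the certificate holds at all times without any isolation. Limiting the overshoot to a factor $C$ requires worst-case extra effort $C^{-1/\theta+o(1)}$, and feedback cannot improve this exponent. For Reed–Frost epidemics with symmetric transmission probabilities, spectral radius bounded away from one from below, and bounded row sums, the same method replaces the known $\sqrt n$ bound on outbreak size by a power of $n$ with the optimal exponent.

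## I. INTRODUCTION

Isolation effort on a network is often allocated by keeping the dominant eigenvalue of the infection dynamics below a target $-\alpha$. Talaei, Olshevsky, White, and Paschalidis [1] impose this condition at every stage of an MPC scheme for the SIQR model of [2]. They bound closed-loop prevalence by $C_Te^{-\alpha t}$ times its initial value. They also obtain a time-independent constant for a continuation that ends in maximal isolation. Both constants are built from ratios of Perron vector entries, and their dependence on the network is not estimated. That dependence decides whether a large wave of cases can come before the decay.

Transient growth in stable population networks is a known phenomenon [3]. The closest quantitative results concern stochastic epidemics on $n$ vertices with spectral radius below one. Draief, Ganesh, and Massoulié [4] bound the expected outbreak from one case by $O(\sqrt n)$. Lemonnier, Scaman, and Vayatis [5] refine this bound and extend it to heterogeneous probabilities. Both papers show tightness with stars, where one individual directly infects about $\sqrt n$ others. For site percolation, Hamilton and Pryadko [6, Cor. 7] give a sublinear bound whose exponent depends on the maximum degree and tends to one as that degree grows.

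In a mobility model, a case has a bounded number of offspring, because nobody is away from home for more than the whole day. This rules out the star mechanism. We show that polynomial overshoot remains, and we find its exact exponent. The mechanism involves no switching, so it differs from growth caused by a fluctuating environment [7].

**Contributions.** Under Assumptions 1 and 2 below: **(i)** We bound the small-seed gain of the MPC at every time (Theorem 1), and construct networks that attain the exponent of this bound at every time of order $\log N$ (Theorem 2). **(ii)** We find the worst-case exponent of the effort needed to limit the overshoot, and an allocation that achieves it (Theorem 3). Independently of those assumptions: **(iii)** We strengthen the bound of [4] for bounded row sums, with an exponent that is optimal over symmetric transmission probabilities (Theorem 4).

Several ingredients are classical. Our examples imitate the gap between degree and spectral radius on a regular tree [8], which also underlies weak survival of infections on trees [9]. Hyperbolic cosines describe the $\ell^p$ norms of the adjacency operator of that tree; see [10, Sec. 6]. Passing from $f$ to $f^{p/2}$ is the device behind the Stroock–Varopoulos inequality [11], and our lower bounds use exponential tilting. The new steps are a sharp inequality for arbitrary mobility networks and the use of optimality conditions to handle heterogeneous isolation.

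**Organization.** Sec. II defines the model and the closed-loop gain. Sec. III proves the upper and lower bounds. Sec. IV evaluates the exponents, and Sec. V discusses their scope.

## II. PROBLEM FORMULATION AND CLOSED-LOOP GAIN

### A. SIQR Dynamics on Mobility Networks

There are $n$ regions with population shares $w_i>0$, where $\sum_iw_i=1$. As in [1], the susceptible, asymptomatic, symptomatic, and isolated proportions obey

$$
\begin{aligned}
\dot s_i&=-s_i\sum_j a_{ij}(\beta^{\rm a}x_j^{\rm a}+\beta^{\rm s}x_j^{\rm s}),&
\dot x_i^{\rm a}&=-\dot s_i-(\epsilon+r^{\rm a}+q_i^{\rm a})x_i^{\rm a},\\
\dot x_i^{\rm s}&=\epsilon x_i^{\rm a}-(r^{\rm s}+q_i^{\rm s})x_i^{\rm s},&
\dot k_i&=q_i^{\rm a}x_i^{\rm a}+q_i^{\rm s}x_i^{\rm s}-r^{\rm q}k_i .
\end{aligned}\tag{1}
$$

The disease parameters are positive, $s\in(0,1]^n$, and $q_i=(q_i^{\rm a},q_i^{\rm s})\in[0,B]^2$. The infected state $y=(x^{\rm a},x^{\rm s})$ satisfies $\dot y=M(s,q)y$. The matrix $M$ is Metzler, entrywise nondecreasing in $s$, and nonincreasing in $q$. Overall prevalence is

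$$\|y\|_w=\sum_iw_i(|x_i^{\rm a}|+|x_i^{\rm s}|).$$

For equal populations, this is $1/n$ times the norm $\|y\|_1$ used in [1].

**Assumption 1 (Mobility network).** The matrix $A=[a_{ij}]$ is irreducible and has the form

$$a_{ij}=\sum_l\frac{\tau_{il}\tau_{jl}w_j}{W_l},\qquad W_l=\sum_iw_i\tau_{il},$$

where $\tau\ge0$ has row sums in $(0,1]$. Locations with $W_l=0$ are omitted.

Here $\tau_{il}$ is the fraction of the day that residents of $i$ spend at location $l$. This is the construction of [2, Eq. (3)] and [12], on which the simulations of [1] are based. A smaller common bound on the row sums can be absorbed into $\beta$.

**Notation & Parameters.** The total infectivity of one case, discounted at rate $z$, is

$$g(z;q_i)=\frac{1}{z+\epsilon+r^{\rm a}+q_i^{\rm a}}\left(\beta^{\rm a}+\frac{\beta^{\rm s}\epsilon}{z+r^{\rm s}+q_i^{\rm s}}\right).$$

Write $g(z)=g(z;0)$, $R_0=g(0)$, $R_\alpha=g(-\alpha)$, and $g_B=g(-\alpha;(B,B))$.

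**Assumption 2 (Parameters).** Transmission is constant, with $\beta=\beta_{\max}$ in the notation of [1]. Moreover,

$$0<\alpha<\min\{r^{\rm s},\epsilon+r^{\rm a}\},\qquad g_B<1<R_0 .$$

Thus the disease can spread in a homogeneous population, and maximal isolation $q_{\rm safe}=B\mathbf 1$ more than suffices to suppress it. Both assumptions hold throughout, except in Sec. III-D. The letters $c,c_0,c_1,\dots$ denote positive constants depending only on $(\beta,\epsilon,r^{\rm a},r^{\rm s},\alpha,B)$. The value of $c$ may change between occurrences.

### B. The Spectral Constraint in Terms of Locations

Vectors on regions carry the weights $w$, and vectors on locations carry the weights $W$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{L^p}$ refer to these weights. The adjoint of $\tau$ is $(\tau^*f)_l=\sum_iw_i\tau_{il}f_i/W_l$, and

$$A=\tau\tau^*,\qquad \tau\mathbf 1\le\mathbf 1,\qquad\tau^*\mathbf 1=\mathbf 1,\qquad \sum_lW_l\le1 .$$

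Jensen's inequality gives $\|\tau f\|_{L^p}\le\|f\|_{L^p}$. For $z\ge-\alpha$, define

$$K_z=\tau^*\operatorname{diag}\bigl(s_ig(z;q_i)\bigr)\tau .$$

This matrix is nonnegative, irreducible, and self-adjoint. We write $\operatorname{sr}$ for the spectral radius and $\lambda_{\max}$ for the spectral abscissa.

Call $q\in[0,B]^{2n}$ *certified* at $s$ if $\lambda_{\max}(M(s,q))\le-\alpha$. Its *gain* and its *overshoot at rate $z$* are

$$G(t;q)=\sup_{y\ne0}\frac{\|e^{tM(s,q)}y\|_w}{\|y\|_w},\qquad C_z(q)=\sup_{t\ge0}e^{-zt}G(t;q).$$

In particular, $C_0$ is the peak gain. By comparison for Metzler systems, every solution of (1) with $s(0)\le s$ and $q(t)\ge q$ satisfies

$$\|y(t)\|_w\le G(t;q)\|y(0)\|_w.\tag{2}$$

**Lemma 1.** For $z\ge-\alpha$, the numbers $\lambda_{\max}(M(s,q))-z$ and $\operatorname{sr}(K_z)-1$ have the same sign.

*Proof.* Write $zI-M=D_z-FV$, where

$$D_z=\begin{pmatrix}\operatorname{diag}(z+\epsilon+r^{\rm a}+q^{\rm a})&0\\-\epsilon I&\operatorname{diag}(z+r^{\rm s}+q^{\rm s})\end{pmatrix},\quad F=\begin{pmatrix}\operatorname{diag}(s)\tau\\0\end{pmatrix},$$

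and $V=\tau^*(\beta^{\rm a}I\ \ \beta^{\rm s}I)$. Then $D_z^{-1}\ge0$ and $K_z=VD_z^{-1}F$. Let $\phi>0$ be a Perron vector of $K_z$, and put $y=D_z^{-1}F\phi$. We have $(M-zI)y=(\operatorname{sr}(K_z)-1)F\phi$. Multiplying by a positive left Perron vector of $M$ proves the claim. ∎

For $q=q_{\rm safe}$, we have $K_{-\alpha}\mathbf 1\le g_B\mathbf 1$. Hence $q_{\rm safe}$ satisfies the spectral constraint strictly at every $s$.

### C. The Controller and Its Small-Seed Gain

Define the effort

$$E(q)=\tfrac12\sum_iw_i\bigl((q_i^{\rm a})^2+(q_i^{\rm s})^2\bigr).$$

Fix a horizon $H$, a sampling period $\Delta t$, a weight $\rho>0$, and $P\succeq0$. The MPC of [1] minimizes

$$\Delta t\sum_{j=0}^{H-1}\Bigl(\sum_iw_i\hat k_{i,j}+\rho E(q^{(j)})\Bigr)+\tfrac12\hat x_H^\top P\hat x_H,\tag{3}$$

where hats denote predicted states and each $q^{(j)}$ must be certified at $\hat s_j$. It applies $q^{(0)}$ for one period and repeats. Its terminal constraint requires $q_{\rm safe}$ to be certified at $\hat s_H$, which here always holds. By the *exactly solved* MPC, we mean that predictions are exact and a global minimizer is used.

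The spectral abscissa of a Metzler matrix is convex in its diagonal [13]. Hence there is a unique certified allocation $q^\star=q^\star(s)$ of least effort. It determines the response of the MPC to a small seed.

**Proposition 1.** Fix a network. Let the initial state tend to $(s,0,0,0)$ as $\delta\to0$, with $y(0)=\delta y_0$. Under the exactly solved MPC, $y(t)/\delta\to e^{tM(s,q^\star)}y_0$, uniformly on bounded time intervals.

*Proof.* At $(s,0,0,0)$ the state does not move. The cost is a constant plus $\rho\Delta t\sum_jE(q^{(j)})$, so the unique minimizer is $(q^\star,\dots,q^\star)$.

Consider states tending to this one. Every limit point of their minimizers is feasible for the limiting problem. For $\xi\in(0,1]$, the allocation $(1-\xi)q^\star+\xi q_{\rm safe}$ satisfies the constraint strictly, by convexity. Repeating it $H$ times is therefore feasible at all nearby states. Comparing costs and letting $\xi\to0$ shows that every limit point is optimal. So the applied control tends to $q^\star$.

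Induction over the sampling instants and continuous dependence for $\dot y=M(s(t),q(t))y$ complete the proof. ∎

## III. SHARP GUARANTEES

We first bound $G(t;q^\star)$, then show that the bound is attained, and then price its improvement. One curve governs all three results.

Define $u>0$ by $\cosh^2u=R_\alpha$. For $\eta\in[0,1]$, define $\Lambda(\eta)\ge-\alpha$ by

$$g(\Lambda(\eta))\cosh^2(\eta u)=\cosh^2u.\tag{4}$$

Since $g'<0$ and $g(z)\to0$ as $z\to\infty$, the function $\Lambda$ is well defined, smooth, and strictly increasing. It starts at the certified rate $\Lambda(0)=-\alpha$. It ends at $\Lambda(1)>0$, the growth rate of an uncontrolled homogeneous epidemic. Differentiating (4) gives

$$\Lambda'(\eta)=\frac{2u\tanh(\eta u)}{\bar T_\eta},\qquad \bar T_\eta=-\frac{g'(\Lambda(\eta))}{g(\Lambda(\eta))}.\tag{5}$$

For $\gamma>0$ and $z\in(-\alpha,\Lambda(1))$, set

$$\Theta(\gamma)=\min_{0\le\eta\le1}\Bigl\{\frac{1-\eta}2+\gamma\Lambda(\eta)\Bigr\},\qquad
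\theta(z)=\frac12\left(1-\frac{\operatorname{arccosh}\sqrt{R_\alpha/g(z)}}{\operatorname{arccosh}\sqrt{R_\alpha}}\right).\tag{6}$$

Thus $\theta(\Lambda(\eta))=(1-\eta)/2$. The exponent $\theta$ of the abstract is $\theta(0)$.

### A. An Upper Envelope for Prevalence

For certified $q$ and $z\in(-\alpha,\Lambda(1)+1]$, Lemma 1 allows us to define

$$h=(I-K_z)^{-1}\mathbf 1,\qquad \chi=\tau h.\tag{7}$$

The entry $\chi_i$ measures the discounted number of descendants of a case in region $i$.

**Lemma 2.** $C_z(q)\le c(1+\max_i\chi_i)$.

*Proof.* It suffices to consider $y(t)=e^{tM}y_0$ with $y_0\ge0$. We have

$$\int_0^\infty e^{-zt}y(t)\,dt=D_z^{-1}y_0+D_z^{-1}F(I-K_z)^{-1}VD_z^{-1}y_0 .$$

The matrix $D_z^{-1}$ acts separately on each region and has entries at most $c$. Also $\|Ff\|_w\le\langle\mathbf 1,f\rangle$ for $f\ge0$. Self-adjointness of $K_z$ gives

$$\int_0^\infty e^{-zt}\|y(t)\|_w\,dt\le c\|y_0\|_w+c\langle h,VD_z^{-1}y_0\rangle\le c(1+\max_i\chi_i)\|y_0\|_w .$$

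Finally, $\frac d{dt}\|y\|_w\ge-c\|y\|_w$. So the integrand at $t$ is at most a constant times its integral over $[t,t+1]$. ∎

**A Hyperbolic Inequality.** For $0\le\eta\le1$, the quantity $\cosh(\eta\xi)$ is a concave function of $\cosh\xi$. Indeed, its slope $\eta\sinh(\eta\xi)/\sinh\xi$ is nonincreasing for $\xi>0$, because $\xi\coth\xi$ is increasing. Its tangent at $v>0$ gives

$$\cosh(\eta\xi)\le\cosh(\eta v)+\frac{\eta\sinh(\eta v)}{\sinh v}(\cosh\xi-\cosh v),\qquad\xi\in\mathbb R.\tag{8}$$

**Lemma 3.** Let $K=\tau^*\operatorname{diag}(\sigma)\tau$, where $0\le\sigma_i\le\cosh^2u$ and $\operatorname{sr}(K)\le1$. Let $\eta\in[0,1)$ and $p=2/(1-\eta)$. For every $f>0$, with powers taken entrywise,

$$\langle f^{p-1},Kf\rangle\le\cosh^2(\eta u)\,\|f\|_{L^p}^p .$$

*Proof.* Put $\psi=f^{p/2}$, so that $f^{p-1}=\psi^{1+\eta}$ and $f=\psi^{1-\eta}$. Fix a region $i$, and put $Y_i=(\tau\psi)_i^2$.

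Draw a location $l$ with probability $\tau_{il}\psi_l/(\tau\psi)_i$. Let $X$ be $\log\psi_l$ minus the constant that makes $\mathbb Ee^X=\mathbb Ee^{-X}$. This common value equals $\mathbb E\cosh X\ge1$, and we denote it by $\cosh u_i$. Then

$$Y_i\cosh^2u_i=(\tau\psi^2)_i(\tau\mathbf 1)_i\le(\tau\psi^2)_i.\tag{9}$$

The arithmetic–geometric mean inequality and Jensen's inequality give

$$(\tau\psi^{1+\eta})_i(\tau\psi^{1-\eta})_i=Y_i\,\mathbb Ee^{\eta X}\,\mathbb Ee^{-\eta X}\le Y_i(\mathbb E\cosh\eta X)^2\le Y_i\cosh^2(\eta u_i).$$

Inequality (8) with $\xi=2u_i$ and $v=2u$ reads $\cosh^2(\eta u_i)\le b_0+b_1\cosh^2u_i$, where

$$b_1=\frac{\eta\sinh(2\eta u)}{\sinh2u}\ge0,\qquad b_0=\cosh^2(\eta u)\Bigl(1-\frac{\eta\tanh(\eta u)}{\tanh u}\Bigr)\ge0 .$$

These coefficients satisfy $b_0+b_1\cosh^2u=\cosh^2(\eta u)$. Multiply by $w_i\sigma_i$, sum over $i$, and use (9):

$$\langle f^{p-1},Kf\rangle\le b_0\langle\psi,K\psi\rangle+b_1\cosh^2u\sum_iw_i(\tau\psi^2)_i\le(b_0+b_1\cosh^2u)\|\psi\|_{L^2}^2 .$$

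Since $\|\psi\|_{L^2}^2=\|f\|_{L^p}^p$, this is the claim. ∎

**Structure of the Optimal Allocation.** Isolation changes the time between successive infections, so (4) describes only regions with little isolation. The next lemma lets us handle the others.

**Lemma 4.** Suppose $q=q^\star\ne0$. There is $\phi>0$ such that

$$K_{-\alpha}\phi=\phi,\qquad \max_l\phi_l\le c,\qquad\|q_i^\star\|_\infty\le c\,(\tau\phi)_i^2\quad\text{for all }i .$$

*Proof.* By Lemma 1, the constraint is $\operatorname{sr}(K_{-\alpha})\le1$. This eigenvalue is simple. If $\phi$ is its positive unit eigenvector, then for $\bullet\in\{{\rm a},{\rm s}\}$,

$$\frac{\partial\operatorname{sr}(K_{-\alpha})}{\partial q_i^\bullet}=w_is_i(\tau\phi)_i^2\,\partial_\bullet g(-\alpha;q_i)<0 .$$

If the constraint is active, then $q^\star\ne q_{\rm safe}$, and its derivative toward $q_{\rm safe}$ is negative. The Karush–Kuhn–Tucker conditions therefore hold with a multiplier $\mu\ge0$:

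$$q_i^{\star\bullet}=\min\bigl\{B,\ \mu s_i(\tau\phi)_i^2\,|\partial_\bullet g(-\alpha;q_i^\star)|\bigr\}.\tag{10}$$

Since $q^\star\ne0$, we have $\mu>0$, and the constraint is active. Absorb $\sqrt\mu$ into $\phi$. Both derivatives of $g$ have absolute values in some interval $[c_1,c_2]$ on $[0,B]^2$. This proves the first and third assertions.

Since $\tau^*$ takes averages and $\phi=K_{-\alpha}\phi$, some region $i$ satisfies

$$s_ig(-\alpha;q_i^\star)(\tau\phi)_i\ge\max_l\phi_l\ge(\tau\phi)_i .$$

Thus $g(-\alpha;q_i^\star)\ge1>g_B$, and one component of $q_i^\star$ is below $B$. By (10), $s_i(\tau\phi)_i^2\le B/c_1$. Because $s_i\le\sqrt{s_i}$, it follows that $\max_l\phi_l\le R_\alpha\sqrt{B/c_1}$. ∎

**Proposition 2.** Let $\eta\in[0,1)$, $p=2/(1-\eta)$, $\zeta\in(0,1]$, and $z=\Lambda(\eta)+\zeta$. For $q=q^\star$, the vectors in (7) satisfy

$$\|\chi\|_{L^p}\le\|h\|_{L^p}\le c\,\zeta^{-5/2}.$$

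*Proof.* On $[-\alpha,\Lambda(1)+1]\times[0,B]^2$, the function $\log g$ is smooth, and $\partial_z\log g\le-2c_0$ for some $c_0$. Put $\kappa=e^{-c_0\zeta}$. Every region satisfies $g(z;q_i)\le\kappa g(-\alpha;q_i)$. By (4), and because $\log g$ is Lipschitz in $q_i$, there is $c_3$ such that

$$\|q_i\|_\infty\le c_3\zeta\quad\Longrightarrow\quad\frac{g(z;q_i)}{g(-\alpha;q_i)}\le\frac{\kappa}{\cosh^2(\eta u)} .$$

Call regions with $\|q_i\|_\infty\le c_3\zeta$ *low*, and the others *high*. Put $K=K_{-\alpha}$. Splitting the diagonal factor gives $K=K^{\rm lo}+K^{\rm hi}$ and $K_z=K_z^{\rm lo}+K_z^{\rm hi}$. Entrywise,

$$K_z\le\kappa K,\qquad K_z^{\rm hi}\le K^{\rm hi},\qquad K_z^{\rm lo}\le\frac{\kappa K^{\rm lo}}{\cosh^2(\eta u)} .$$

*Low regions.* Let $f=(I-K_z^{\rm lo})^{-1}\mathbf 1\ge\mathbf 1$. Pair the equation $f=\mathbf 1+K_z^{\rm lo}f$ with $f^{p-1}$. Hölder's inequality and Lemma 3, applied to $K^{\rm lo}$, give

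$$\|f\|_{L^p}^p\le\|f\|_{L^p}^{p-1}+\kappa\|f\|_{L^p}^p .$$

Hence $\|f\|_{L^p}\le(1-\kappa)^{-1}\le c/\zeta$. If there are no high regions, then $h=f$ and we are done.

*High regions.* Otherwise Lemma 4 applies, and $1\le c\zeta^{-1/2}(\tau\phi)_i$ in every high region. Therefore $K^{\rm hi}\mathbf 1\le c\zeta^{-1/2}K\phi$. For every $m\ge0$, it follows that

$$K^mK^{\rm hi}\mathbf 1\le c\zeta^{-1/2}\phi\le c\zeta^{-1/2}\mathbf 1 .$$

So $K^mK^{\rm hi}$ has norm at most $c\zeta^{-1/2}$ on $L^\infty$, and at most $1$ on $L^2$. By the Riesz–Thorin theorem, its norm on $L^p$ is at most $c\zeta^{-1/2}$. Finally,

$$h=f+(I-K_z)^{-1}K_z^{\rm hi}f\le f+\sum_{m\ge0}\kappa^mK^mK^{\rm hi}f .$$

Taking norms proves the claim. ∎

**Theorem 1 (Upper envelope).** Under Assumptions 1 and 2, suppose $\min_iw_i\ge1/N$. For every $s$ and every $t\ge0$,

$$G(t;q^\star)\le c\,(1+t)^{5/2}\min_{0\le\eta\le1}N^{(1-\eta)/2}e^{\Lambda(\eta)t}.\tag{11}$$

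*Proof.* We have $\max_i\chi_i\le N^{1/p}\|\chi\|_{L^p}$. Apply Proposition 2 and Lemma 2 with $\zeta=1/(1+t)$. The constant does not depend on $\eta$, so the case $\eta=1$ follows by continuity. ∎

### B. Networks That Attain the Envelope

**The Ladder.** Fix an integer $L\ge2$, and put $\pi_\pm=e^{\pm u}/(2\cosh u)$. For $j=0,\dots,L$, let

$$\bar n_j=Le^{4uj},\qquad n_j=\lceil\bar n_j\rceil,\qquad\omega_j=\bar n_j/n_j\in[1-1/L,1].$$

Layer $j$ consists of $n_j$ regions and has *position* $2j$. All regions have the same population. For each $j<L$, one location serves as a meeting place at position $2j+1$. A resident of layer $j$ spends a fraction $\omega_j\pi_\pm$ of the day at the meeting place at position $2j\pm1$, whenever it exists. All other entries of $\tau$ are zero.

This network satisfies Assumption 1, and its number of regions obeys $\log n=(4u+o(1))L$. Its matrix $A$ is symmetric.

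At each meeting place, the traffic from above and from below is in the ratio $e^{4u}\pi_-/\pi_+=\pi_+/\pi_-$. Thus $\tau$ and $\tau^*$ each perform one step of a walk on positions, with step probabilities $\pi_\pm$. The walk is killed outside $[0,2L]$, and each step out of layer $j$ carries the factor $\omega_j$.

Let $f_i=e^{-2uj}$ on layer $j$. Since $\pi_+e^{-u}+\pi_-e^u=1/\cosh u$, we have $Af\le f/R_\alpha$. Hence

$$\operatorname{sr}(A)\le1/R_\alpha.\tag{12}$$

By Lemma 1, zero isolation is certified at every $s$. In particular, $q^\star=0$.

We seed one region $o$ of layer $0$ by setting $x^{\rm a}(0)=\delta e_o$, $s(0)=\mathbf 1-\delta e_o$, and $x^{\rm s}(0)=k(0)=0$.

**Lemma 5.** Fix $\eta\in(0,1]$ and $\gamma>0$ with $\gamma\Lambda'(\eta)\le1/2$. Let $L\to\infty$, $\delta\to0$, and $t/\log n\to\gamma$. For any measurable controls with $\int_0^t\|q\|_\infty=o(\log n)$, the solution of (1) on the ladder satisfies

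$$\frac{\|y(t)\|_1}{\|y(0)\|_1}\ge n^{\gamma\Lambda(\eta)+(1-\eta)\gamma\Lambda'(\eta)-o(1)} .$$

*Proof. Step 1: depletion is negligible.* Put $d=\mathbf 1-s(t)$. Integrating (1) gives

$$(\epsilon+r^{\rm a})\int_0^tx^{\rm a}\le d,\qquad r^{\rm s}\int_0^tx^{\rm s}\le\epsilon\int_0^tx^{\rm a}.$$

Hence $d\le\delta e_o+R_0Ad$. By (12), the Euclidean norm of $d$ is at most $\delta/(1-R_0/R_\alpha)$. So all susceptible proportions stay above $\underline s=1-c\delta$, and comparison yields

$$y(t)\ge e^{-\int_0^t\|q\|_\infty}\,e^{tM(\underline s\mathbf 1,0)}y(0).\tag{13}$$

*Step 2: expansion over generations.* Consider a unit cohort of new asymptomatic cases without isolation. Let $\iota(t)$ be its infectivity at age $t$, and let $\ell(t)\ge e^{-(\epsilon+r^{\rm a})t}$ be the fraction still infected. The Laplace transform of $\iota$ is $g$. Iterating variation of constants gives

$$\frac{\|e^{tM(\underline s\mathbf 1,0)}y(0)\|_1}{\|y(0)\|_1}=\sum_{m\ge0}\underline s^{\,m}(A^m\mathbf 1)_o\,(\iota^{*m}*\ell)(t).\tag{14}$$

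*Step 3: change of measure.* Write $z=\Lambda(\eta)$. Let $T_m$ be a sum of $m$ independent variables with density $e^{-zt}\iota(t)/g(z)$. Each has mean $\bar T_\eta$. Let $X$ be a walk from $0$ whose steps $\pm1$ have probabilities $e^{\pm\eta u}/(2\cosh\eta u)$. Let $\mathcal S$ be the event that $X_0,\dots,X_{2m}$ lie in $[0,2L]$. Then

$$
\begin{aligned}
(\iota^{*m}*\ell)(t)&=g(z)^m\,\mathbb E\bigl[e^{zT_m}\ell(t-T_m);\,T_m\le t\bigr],\\
(A^m\mathbf 1)_o&\ge\Bigl(1-\frac1L\Bigr)^m\Bigl(\frac{\cosh\eta u}{\cosh u}\Bigr)^{2m}\mathbb E\bigl[e^{(1-\eta)uX_{2m}};\,\mathcal S\bigr].
\end{aligned}
$$

In the product, $g(z)^m$ cancels the hyperbolic factor, by (4).

*Step 4: choice of generation.* Fix a small $\xi>0$, and take $m=\lfloor(1-\xi)t/\bar T_\eta\rfloor=O(L)$. With probability tending to one, $T_m\in[(1-2\xi)t,t]$. The first expectation is therefore at least $\frac12e^{zt-c\xi t}$ for large $L$.

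The walk has drift $\tanh(\eta u)>0$, so it stays nonnegative forever with positive probability. By the strong law and (5), both $X_{2m}$ and $\max_{j\le2m}X_j$ are almost surely

$$(1-\xi+o(1))\,t\Lambda'(\eta)/u\le(1-\xi+o(1))\,2L .$$

The second expectation is thus at least $\exp\{(1-\xi)(1-\eta)t\Lambda'(\eta)-o(t)\}$.

The factors $\underline s^{\,m}$, $(1-1/L)^m$, and $e^{-\int\|q\|_\infty}$ are all $n^{-o(1)}$. Keep only term $m$ of (14), use (13), and let $\xi\to0$. ∎

**Theorem 2 (Exact exponents).** Under Assumptions 1 and 2, fix $\gamma>0$ and $z\in(-\alpha,\Lambda(1))$. As $N\to\infty$,

$$\sup G(\gamma\log N;q^\star)=N^{\Theta(\gamma)+o(1)},\qquad\sup C_z(q^\star)=N^{\theta(z)+o(1)},\tag{15}$$

where the suprema range over all networks with $\min_iw_i\ge1/N$ and all $s$. Ladders with $s=\mathbf 1$ attain both exponents.

Moreover, let $P=0$, and let $H$, $\Delta t$, and $\rho$ be arbitrary. On the seeded ladders, with any seeds $\delta\to0$, the exactly solved MPC applies $q\equiv0$, and the nonlinear closed loop satisfies

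$$\|y(\gamma\log n)\|_1=n^{\Theta(\gamma)+o(1)}\|y(0)\|_1.\tag{16}$$

*Proof.* The first upper bound in (15) follows from (11). For the second, apply (11) with $\Lambda(\eta)<z$, so that the factor $(1+t)^{5/2}$ is absorbed. Then let $\Lambda(\eta)\uparrow z$.

For the lower bounds, take the largest ladder with $n\le N$, so that $\log n\sim\log N$. By (2), Lemma 5 with $q\equiv0$ bounds $G(t;0)$ from below.

Let $\eta$ attain the minimum in (6). Since $\Lambda'(0)=0$, we have $\eta>0$. Either $\gamma\Lambda'(\eta)=1/2$, or $\eta=1$ and $\gamma\Lambda'(1)\le1/2$. In both cases Lemma 5 applies, and its exponent is $\Theta(\gamma)$.

For $C_z$, choose $\eta$ with $\Lambda(\eta)=z$, and put $\gamma_z=1/(2\Lambda'(\eta))$. At $t=\gamma_z\log n$, Lemma 5 gives

$$e^{-zt}\|y(t)\|_1\ge n^{\theta(z)-o(1)}\|y(0)\|_1.\tag{17}$$

Finally, if $P=0$ and $k=0$, the zero sequence is feasible and has cost zero in (3). Every other sequence has positive cost. So the MPC applies $q\equiv0$, and (16) follows from Lemma 5, (2), and (11). ∎

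**Remark 1 (Consequences for the guarantees of [1]).** Lemma 5 with $\eta=1$ and (11) show that $\Theta(\gamma)=\gamma\Lambda(1)$ for $\gamma\le1/(2\Lambda'(1))$. A certified epidemic can thus grow at the full uncontrolled rate for a time proportional to $\log n$. Also, $\theta(z)\to1/2$ as $z\downarrow-\alpha$. Hence a time-independent constant in a closed-loop bound $\|y(t)\|_1\le Ce^{-\alpha t}\|y(0)\|_1$ must be at least $n^{1/2-o(1)}$ on the ladder. By Proposition 1, this holds for every $P$. The theorems of [1] remain valid: their Perron-weighted norm contracts while cases move to regions that it weights very little.

### C. The Effort Needed to Limit Overshoot

Define the worst-case price of overshoot at most $C$ by

$$\Pi_z(C)=\sup\Bigl(\inf\{E(q):q\text{ certified},\ C_z(q)\le C\}-E(q^\star)\Bigr).$$

The supremum ranges over all $s$ and all mobility networks, with no restriction on size or population shares.

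**Theorem 3 (Price of bounded overshoot).** Under Assumptions 1 and 2, for each $z\in(-\alpha,\Lambda(1))$,

$$\Pi_z(C)=C^{-1/\theta(z)+o(1)}\qquad(C\to\infty).$$

The lower bound also holds for time-varying controls. For each large $C$, there is a seeded ladder on which every control that keeps $\|y(t)\|_w\le Ce^{zt}\|y(0)\|_w$ has average effort at least $C^{-1/\theta(z)-o(1)}$ over an initial interval of length $O(\log C)$.

*Proof. Upper bound.* Fix $p<1/\theta(z)$ close to $1/\theta(z)$, and let $\chi$ be given by (7) for $q^\star$. Proposition 2 gives $\|\chi\|_{L^p}\le c_{p,z}$, uniformly over networks. For a threshold $b\ge1$, set

$$q_i'=\begin{cases}(B,B),&\chi_i>b,\\ q_i^\star,&\chi_i\le b.\end{cases}\tag{18}$$

This allocation is certified. By Markov's inequality,

$$E(q')-E(q^\star)\le B^2(c_{p,z}/b)^p .$$

Let $\chi'\le\chi$ be the vector (7) for $q'$. It satisfies $\chi'=\tau\mathbf 1+A\operatorname{diag}(s_ig(z;q_i'))\chi'$. Since $A\mathbf 1\le\mathbf 1$,

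$$\max_i\chi_i'\le1+\max\bigl\{R_\alpha b,\ g_B\max_i\chi_i'\bigr\}.$$

Because $g_B<1$, this gives $\max_i\chi_i'\le cb$. Lemma 2 yields $C_z(q')\le cb$. Choose $b=C/c$, and let $p\uparrow1/\theta(z)$.

*Lower bound.* Fix $\theta'\in(0,\theta(z))$, and take the smallest ladder with $n^{\theta'}>C$. Then $n=C^{1/\theta'+o(1)}$. Use the seed $\delta=1/L$ and the time $t=\gamma_z\log n$.

Suppose $\int_0^tE(q)\le1/n$. Since $\|q\|_\infty^2\le2nE(q)$, the Cauchy–Schwarz inequality gives $\int_0^t\|q\|_\infty\le\sqrt{2t}$. Lemma 5 then yields (17), which violates the required bound for large $C$. So the average effort exceeds $1/(nt)=C^{-1/\theta'-o(1)}$, whereas $E(q^\star)=0$.

By (2), this applies to every constant $q$ with $C_z(q)\le C$. Let $\theta'\uparrow\theta(z)$. ∎

**Remark 2 (A modification of the MPC).** Compute (18) at $s(0)$, and add the constraint $q^{(j)}\ge q'$ to (3). The problem stays feasible, because $q_{\rm safe}$ is still available. By (2), the nonlinear closed loop then obeys $\|y(t)\|_w\le Ce^{zt}\|y(0)\|_w$ for all times and all seeds. This requires only feasible solutions of (3).

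### D. Stochastic Outbreaks

Let $Q\in[0,1]^{n\times n}$ be symmetric with zero diagonal. In the Reed–Frost model, each edge $\{i,j\}$ is open independently with probability $Q_{ij}$. The outbreak is the set of vertices connected to the initial cases by open paths.

**Theorem 4 (Outbreak size).** Fix $0<\nu<1<R$, and put $v=\operatorname{arccosh}(R/\nu)$. Suppose $\operatorname{sr}(Q)\le\nu$ and $Q\mathbf 1\le R\mathbf 1$. For every $\eta\ge0$ with $\nu\cosh(\eta v)<1$, the expected outbreak from any $n_{\rm in}$ initial cases is at most

$$\frac{n_{\rm in}\,(n/n_{\rm in})^{(1-\eta)/2}}{1-\nu\cosh(\eta v)}.\tag{19}$$

The largest expected outbreak from one case, over all such $Q$, is $n^{\vartheta+o(1)}$, where

$$\vartheta=\frac12\left(1-\frac{\operatorname{arccosh}(1/\nu)}{\operatorname{arccosh}(R/\nu)}\right).$$

The case $\eta=0$ of (19) is the bound of [4, Thm. 1].

*Proof. Upper bound.* Norms are unweighted in this proof. Summing over paths bounds the expected outbreak from $i$ by $h_i$, where $h=(I-Q)^{-1}\mathbf 1$. Put $p=2/(1-\eta)$, $\psi=h^{p/2}$, and $\xi_{ij}=\log(\psi_i/\psi_j)$.

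Write (8) as $\cosh(\eta\xi)\le b_0+b_1\cosh\xi$. Here $b_1\ge0$ and $b_0=\cosh(\eta v)(1-\eta\tanh(\eta v)/\tanh v)\ge0$. By symmetry of $Q$,

$$
\begin{aligned}
(h^{p-1})^\top Qh&=\sum_{i,j}Q_{ij}\psi_i\psi_j\cosh(\eta\xi_{ij})
\le b_0\psi^\top Q\psi+b_1\sum_{i,j}Q_{ij}\psi_i^2\\
&\le(b_0\nu+b_1R)\|h\|_p^p=\nu\cosh(\eta v)\|h\|_p^p .
\end{aligned}
$$

Pairing $h=\mathbf 1+Qh$ with $h^{p-1}$ gives $\|h\|_p\le n^{1/p}/(1-\nu\cosh\eta v)$. Hölder's inequality over the initial cases proves (19). Letting $\nu\cosh(\eta v)\uparrow1$ gives the upper bound $n^{\vartheta+o(1)}$.

*Lower bound.* Take layers $j=0,\dots,L$ of sizes $n_j=\lceil\bar n_j\rceil$, where now $\bar n_j=L^3e^{2vj}$. Give each pair of vertices in layers $j$ and $j+1$ the probability

$$\frac{\nu\sqrt{\bar n_j\bar n_{j+1}}}{2n_jn_{j+1}},$$

and give all other pairs probability zero. The vector equal to $n_j^{-1/2}$ on layer $j$ shows that $\operatorname{sr}(Q)\le\nu$. The total weight from a vertex in layer $j$ to layer $j\pm1$ is $(\bar n_j/n_j)\nu e^{\pm v}/2$, so $Q\mathbf 1\le R\mathbf 1$. Choose the largest $L$ that fits within $n$ vertices, and leave the remaining vertices isolated. Then $\log n\sim2vL$.

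Let $\nu\cosh(\eta v)=1$ and $m=\lfloor(1-\xi)L/\tanh(\eta v)\rfloor$, with $\xi>0$ small. Let $o$ lie in layer $0$. Tilt the walk on layers as in Lemma 5, with $v$ in place of $u$. This gives

$$(Q^m\mathbf 1)_o\ge(1-L^{-3})^m\,\mathbb E\bigl[e^{(1-\eta)vX_m};\,X_0,\dots,X_m\in[0,L]\bigr]\ge n^{(1-\xi)\vartheta-o(1)}.$$

It remains to pass from walks to distinct vertices. Walks with the same layer sequence have equal weights, and a fraction at most $(m+1)^2/L^3=o(1)$ of them repeat a vertex.

Condition on one self-avoiding path of length $m$ being open. If a different open path joins its endpoints, then two of its vertices are connected without using its edges. For $j\ge1$, the matrix $Q^j$ is constant on each block of layers and has norm at most $\nu^j$. Its entries are therefore at most $\nu^j/L^3$. The conditional probability of such a connection is at most $(m+1)^2/((1-\nu)L^3)=o(1)$.

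Paths that are the only open path from $o$ to their endpoint have distinct endpoints. So the expected outbreak is at least $(1-o(1))(Q^m\mathbf 1)_o$. Let $\xi\to0$. ∎

## IV. NUMERICAL VALUES

**Parameters.** We evaluate (6) with the values used in [1]: $r^{\rm a}=r^{\rm s}=0.2$, $\epsilon=0.32$, $\beta^{\rm a}=0.67\beta^{\rm s}$, $\alpha=0.023$, and $B=2$. Then $R_\alpha\approx1.142R_0$, and Assumption 2 holds for $1<R_0\le13$.

| $R_0$ | 1.5 | 2 | 3 | 5 |
|---|---|---|---|---|
| Peak exponent $\theta(0)$ | 0.26 | 0.31 | 0.35 | 0.38 |
| Effort exponent $1/\theta(0)$ | 3.85 | 3.22 | 2.86 | 2.64 |

**The Role of Optimality.** Theorem 1 does not extend to all certified allocations. Take $R_0=5$, and build the ladder with $r^{\rm s}+0.3$ in place of $r^{\rm s}$. The allocation $q_i=(0,0.3)$ is certified on this network. Applying (17) with the modified rate gives it a peak exponent of at least $0.386$, whereas $\theta(0)<0.379$.

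## V. CONCLUSIONS

On mobility networks with constant transmission and sufficient isolation capacity, the spectral certificate allows prevalence to grow by a power of the network size. We determined the exponent of the worst small-seed response of the optimal controller at every logarithmic time. The reciprocal of the peak exponent gives the worst-case cost of limiting the overshoot, and the threshold rule (18) achieves it.

**Limitations & future work.** For the unmodified MPC, the upper bound concerns the first-order response to a seed. For seeds of arbitrary size, it covers controls that stay above $q^\star$, and it does not cover a controller that relaxes isolation as susceptibles are depleted. We have not optimized constants or subpolynomial factors, so the results give no numerical prediction for the 14-county network of [1]. The lower bound of Theorem 4 uses unequal edge probabilities, and we do not determine the best exponent for one fixed probability on all edges.

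## REFERENCES

[1] M. Talaei, A. Olshevsky, L. F. White, and I. Ch. Paschalidis, "Network epidemic control via model predictive control: Extended version," arXiv:2604.13357, 2026.

[2] M. Talaei, A. I. Rikos, A. Olshevsky, L. F. White, and I. Ch. Paschalidis, "Network-based epidemic control through optimal travel and quarantine management," *IEEE Trans. Control Netw. Syst.*, 2025; arXiv:2407.19133.

[3] P. D. Harrington, M. A. Lewis, and P. van den Driessche, "Reactivity, attenuation, and transients in metapopulations," *SIAM J. Appl. Dyn. Syst.*, vol. 21, pp. 1287–1321, 2022.

[4] M. Draief, A. Ganesh, and L. Massoulié, "Thresholds for virus spread on networks," *Ann. Appl. Probab.*, vol. 18, 2008; arXiv:math/0606514.

[5] R. Lemonnier, K. Scaman, and N. Vayatis, "Spectral bounds in random graphs applied to spreading phenomena and percolation," arXiv:1603.07970.

[6] K. E. Hamilton and L. P. Pryadko, "Algebraic bounds for heterogeneous site percolation on directed and undirected graphs," arXiv:1505.03963.

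[7] P. Monmarché, S. J. Schreiber, and É. Strickler, "Impacts of tempo and mode of environmental fluctuations on population growth," arXiv:2408.11179.

[8] H. Kesten, "Symmetric random walks on groups," *Trans. Amer. Math. Soc.*, vol. 92, 1959.

[9] R. Pemantle, "The contact process on trees," *Ann. Probab.*, vol. 20, 1992.

[10] A. Kamber, "$L^p$ expander graphs," arXiv:1609.04433.

[11] N. Th. Varopoulos, "Hardy–Littlewood theory for semigroups," *J. Funct. Anal.*, vol. 63, 1985.

[12] J. R. Birge, O. Candogan, and Y. Feng, "Controlling epidemic spread: Reducing economic losses with targeted closures," *Management Science*, vol. 68, pp. 3175–3195, 2022.

[13] J. E. Cohen, "Convexity of the dominant eigenvalue of an essentially nonnegative matrix," *Proc. Amer. Math. Soc.*, vol. 81, pp. 657–658, 1981.
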